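\documentclass{llncs}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Pop}{{\mathsf{P}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\mm}{{\mathfrak{m}}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Existence of Global Polynomial Barrier Certificates for Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks which discrete-time polynomial stochastic systems have a polynomial barrier certificate when the $c$-martingale inequality is imposed on all of $\R^n$. We characterize the systems $x(k+1)=g(x(k))+w(k)$ that have a nonconstant certificate, assuming that the noise has a density and finite moments and that the Jacobian determinant of $g$ is not identically zero. If such a system has a nonconstant certificate of any degree, then it has a nonconstant sum-of-squares certificate of degree at most $2n$. This bound is attained in every dimension, and it reduces existence to one semidefinite program.
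For additive nondegenerate Gaussian noise we also prove a dichotomy. If $g$ is a cascade of stable linear systems with polynomial couplings, then polynomial certificates give arbitrarily small reachability bounds between any two disjoint finite sets. For every other $g$, there are two disjoint finite sets between which no degree gives a bound below one.
We apply the results to three published case studies, two of which have no nonconstant global polynomial certificate.
\end{abstract}

\section{Introduction}
Barrier certificates bound reachability probabilities of a stochastic system without discretizing its state space \cite{Kushner,PJP}. Over a finite horizon it suffices to find a nonnegative function whose expectation grows by at most a constant in each step, called a \emph{$c$-martingale} \cite{ST}. Jagtap, Soudjani, and Zamani \cite{JSZ} use such functions to verify safe LTL properties over finite traces. They decompose the negated property into reachability tasks and look for a polynomial certificate for each task by sum-of-squares (SOS) optimization. Related methods address controller synthesis \cite{JSZ21,SDC}. The method of \cite{JSZ} makes no stability assumption, and its three case studies all have Gaussian noise and state space $\R^n$. When the optimization fails at one degree, it is natural to try a higher one. We ask for which systems this can ever succeed.

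Known converse theorems do not answer the question. Completeness results such as \cite{AGR} do not require certificates to be polynomial. The results in \cite{Xue} pass from continuous to polynomial certificates for conditions on prescribed regions, but uniform polynomial approximation is not available on $\R^n$. On the negative side, the closest work is \cite{KMMS}. Inspired by the deterministic example of \cite{AKP}, it constructs a polynomial system that reaches its target almost surely and has no radially unbounded polynomial drift function. Sufficient SOS conditions for such functions are given in \cite{KMS}. A barrier certificate need not be radially unbounded, so excluding drift functions does not exclude barrier certificates.

In this work, we obtain conditions that cover all degrees at once. Theorem~\ref{thm:linear} shows that a nonconstant polynomial certificate forces part of the dynamics to have an exact finite-dimensional linear representation. Theorem~\ref{thm:main} characterizes existence when the noise is additive, with a density and finite moments, and the Jacobian determinant is not identically zero. It also shows that degree $2n$ decides existence, whatever the degree of the dynamics, and that no smaller bound does. Theorem~\ref{thm:dichotomy} determines the systems with additive nondegenerate Gaussian noise for which polynomial certificates work for all pairs of finite regions. These are exactly the stable cascades, which can be recognized by linear algebra. We know of no earlier characterization or degree bound of this kind.

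Several ingredients come from elsewhere. Finite linear representations are studied as Koopman-invariant subspaces \cite{BBPK}. Cascades are the solvable maps of \cite{RK}, and the role of nonlinear feedback in preventing closed moment recurrences is known in program analysis \cite{Amrollahi,Moosbrugger}. Our normal form uses the correspondence of Hassett and Tschinkel \cite{HT} between actions of vector groups and commutative local algebras. The contribution here is to derive these algebraic structures from the certificate \emph{inequality}.

\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for a norm, Euclidean unless stated otherwise, and $Dg$ for the Jacobian matrix of $g$. A \emph{form} is a homogeneous polynomial. The letter $C$ denotes a positive constant that may change from line to line and does not depend on the state or on time. We repeatedly use that all norms on the polynomials of degree at most $d$ are equivalent.

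\subsection{Discrete-time stochastic systems}
We consider systems $S$ with state space $\R^n$ and dynamics
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),w(k)),\qquad k\in\N_0,
\end{equation}
where $f$ is measurable and the $w(k)$ are independent copies of a random variable $w$. We put $f_w=f(\cdot,w)$ and $\Pop p(x)=\E[p(f(x,w))]$. The first assumption below holds throughout the paper. The second is used where stated.

\begin{assumption}\label{ass:poly}
The maps $f_w$ are polynomial, with degrees bounded independently of $w$.
\end{assumption}

\begin{assumption}\label{ass:add}
We have $f(x,w)=g(x)+w$, where $g:\R^n\to\R^n$ is polynomial and $w$ has a density on $\R^n$ and finite moments of all orders.
\end{assumption}

\subsection{Problem formulation}
\begin{definition}
A \emph{certificate} for $S$ is a polynomial $B:\R^n\to[0,\infty)$ such that, for some constant $c\ge0$,
\begin{equation}\label{eq:cm}
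\Pop B(x)\le B(x)+c\qquad\forall x\in\R^n.
\end{equation}
\end{definition}
Suppose that a certificate satisfies, for nonempty sets $X_0,X_1\subseteq\R^n$,
\begin{equation}\label{eq:sets}
B\le\gamma\ \text{ on }X_0,\qquad B\ge1\ \text{ on }X_1.
\end{equation}
Then the probability of reaching $X_1$ from $X_0$ within $T$ steps is at most $\gamma+cT$ \cite[Theorem 1]{JSZ}. The bound on violating a temporal property in \cite{JSZ} is a sum of products of such numbers. A constant $B$ forces $\gamma\ge1$ and gives no information.

\begin{problem}\label{prob}
Determine the systems that have a nonconstant certificate, and the degree needed to find one. Determine also the systems for which certificates give a nontrivial bound for every pair of disjoint finite sets $X_0,X_1$.
\end{problem}

Finite sets are a mild test. Under Assumption~\ref{ass:add}, the probability to be bounded is zero.

\medskip
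\noindent\textbf{Example 1.}
For $\theta>0$, consider the planar system with
\begin{equation}\label{eq:ex}
g_1(x)=\theta\left(x_2+\tfrac12x_1^2\right),\qquad g_2(x)=\theta x_1-\tfrac12g_1(x)^2,
\end{equation}
and additive noise $w\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. We show in Section~\ref{sec:cases} that it has a nonconstant certificate exactly when $\theta^2(\sigma^2+\sqrt{\sigma^4+4})\le2$, and that the least degree is then $4$. Nevertheless, for all $\theta$ and $\sigma$ there are two disjoint finite sets between which no certificate gives a bound below one. \qed

\section{Barrier Certificates and Invariant Subspaces}
The first result applies to a weaker inequality than \eqref{eq:cm}, so it also covers drift functions and certificates with an exponential rate.

\begin{theorem}\label{thm:linear}
Let $B\ge0$ be a polynomial with $\Pop B\le\alpha B+c$ outside a bounded set, for some $\alpha,c\ge0$. Let $\mathcal U$ be the space of polynomials $p$ for which $|p|/(1+B)$ is bounded. Then the elements of $\mathcal U$ have degree at most $\deg B$, and for almost every $w$,
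\begin{equation}\label{eq:inv}
p\circ f_w\in\mathcal U\qquad\forall p\in\mathcal U.
\end{equation}
If $w$ is a random vector with a density and $f$ is polynomial in $(x,w)$, then \eqref{eq:inv} holds for every $w$.
\end{theorem}
\begin{proof}
The degree bound follows by restricting to lines. For \eqref{eq:inv}, it suffices to show that $q_w:=B\circ f_w$ belongs to $\mathcal U$.

The random polynomial $q_w$ is nonnegative and has bounded degree. Its values outside a bounded set are integrable, so its coefficients are integrable by interpolation. Its mean $\bar q=\Pop B$ is therefore a polynomial, and $0\le\bar q\le C(1+B)$ on $\R^n$.

Let $K$ be the closed convex cone generated by the support of the law of $q_w$. It consists of nonnegative polynomials and contains $\bar q$. A linear functional that is nonnegative on $K$ and vanishes at $\bar q$ vanishes at $q_w$ almost surely, hence on $K$. Thus $\bar q$ is in the relative interior of $K$. For each $q\in K$ we get $\bar q-\varepsilon q\in K$ for some $\varepsilon>0$, so $0\le q\le\bar q/\varepsilon$. Hence $K\subseteq\mathcal U$, and $q_w\in K$ almost surely.

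In the last case, $q_w\in\mathcal U$ is a system of polynomial equations in $w$ that holds on a set of positive Lebesgue measure, and so everywhere. \qed
\end{proof}

If the vector $\Phi$ lists a basis of $\mathcal U$, then \eqref{eq:inv} reads $\Phi(f(x,w))=A(w)\Phi(x)$, and $B$ is a linear function of $\Phi$. Most nonlinear systems have no such representation with nonconstant $\Phi$.

\begin{corollary}\label{cor:generic}
Suppose that, with positive probability, $f_w$ has degree $e\ge2$ and the Jacobian determinant of its homogeneous part of degree $e$ is not identically zero. Then every certificate is constant.
\end{corollary}
\begin{proof}
The image of this homogeneous part contains an open set. Hence $\deg(B\circ f_w)=e\deg B$, and Theorem~\ref{thm:linear} forces $\deg B=0$. \qed
\end{proof}

Additive noise gives more. Under Assumption~\ref{ass:add}, call a finite-dimensional space of polynomials \emph{invariant} if it contains the constants and is closed under $p\mapsto p\circ g$ and under all translations $p\mapsto p(\cdot+v)$. An invariant space is also closed under differentiation. As in the theory of differential operators \cite{Hormander}, we measure $B$ together with its derivatives. Put
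\[
\tilde B=1+\sum_{\alpha\in\N_0^n}|\partial^\alpha B|,\qquad
\V_s(B)=\{p\in\R[x] : |p|^s/\tilde B\text{ is bounded}\},\quad s=1,2.
\]
For $d=\deg B$, Taylor's formula gives
\begin{equation}\label{eq:shift}
\tilde B(y+v)\le C(1+|v|)^d\tilde B(y).
\end{equation}
Moreover, $q\mapsto\E|q(w)|$ is a norm on the polynomials of degree at most $d$. Applying it to $q=B(y+\cdot)\ge0$ gives
\begin{equation}\label{eq:equiv}
C^{-1}\tilde B(y)\le1+\E[B(y+w)]\le C\tilde B(y).
\end{equation}

\begin{lemma}\label{lem:spaces}
Suppose Assumption~\ref{ass:add} holds and $B$ is a certificate of degree $d$.
\begin{enumerate}
\item[(i)] For $s=1,2$, the space $\V_s(B)$ is invariant and its elements have degree at most $d/s$.
\item[(ii)] From every initial state, $\E[\tilde B(x(k))]=O(k)$ as $k\to\infty$.
\item[(iii)] If $B$ is nonconstant, then $\V_2(B)$ contains a nonzero linear form.
\end{enumerate}
\end{lemma}
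\begin{proof}
By \eqref{eq:equiv} and \eqref{eq:cm}, we have $\tilde B\circ g\le C(1+B)\le C\tilde B$. Together with \eqref{eq:shift}, this proves (i). It also gives $\Pop\tilde B\le C(1+B)$, so (ii) follows from $\E[B(x(k))]\le B(x(0))+ck$.

For (iii), note that $d\ge2$ is even. Let $h$ be the form of degree $d$ in $B$, fix $v$ with $h(v)>0$, and write $B(x+tv)=\sum_{i=0}^da_i(x)t^i$. Then $a_d=h(v)$ and $|a_i|\le C\tilde B$. The coefficient $a_{d-1}$ is affine with gradient $\nabla h(v)$, which is nonzero by Euler's identity. Take $|t|=\tilde B(x)^{1/2}\ge1$, with the sign that makes $a_{d-1}(x)t^{d-1}\le0$. Nonnegativity of $B$ yields
\[
|a_{d-1}(x)|\,|t|^{d-1}\le h(v)|t|^d+C\tilde B(x)|t|^{d-2}\le C|t|^d.
\]
Thus $a_{d-1}^2\le C\tilde B$, and the linear part of $a_{d-1}$ lies in $\V_2(B)$. \qed
\end{proof}

\section{Existence and Degree of Barrier Certificates}
Let $\mm$ be a commutative associative nilpotent real algebra of dimension $m$, and let $\pi:\R^n\to\mm$ be linear. Any product of $m+1$ elements of $\mm$ is zero. Hence, after adjoining a unit,
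\begin{equation}\label{eq:Phi}
\Phi(x)=e^{\pi x}-1=\sum_{j=1}^m\frac{(\pi x)^j}{j!}
\end{equation}
is a polynomial map from $\R^n$ to $\mm$ of degree at most $m$. It is onto when $\pi$ is, because the logarithmic series is also finite. Suppose $\Phi\circ g=F\circ\Phi$ for an affine map $F:\mm\to\mm$. Then $z(k)=\Phi(x(k))$ satisfies
\begin{equation}\label{eq:factor}
z(k+1)=e^{\pi w(k)}\big(1+F(z(k))\big)-1=:A(w(k))z(k)+b(w(k)),
\end{equation}
where $A$ and $b$ are polynomial in $w$. This is an affine system with multiplicative noise. The next theorem says that a nonconstant certificate exists exactly when some system of this form has a positive definite quadratic one.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:add} holds and $\det Dg\not\equiv0$. The following are equivalent.
\begin{enumerate}
\item[(a)] System $S$ has a nonconstant certificate.
\item[(b)] There are an algebra $\mm$ as above with $1\le m\le n$, a linear surjection $\pi$, and an affine map $F$ with $\Phi\circ g=F\circ\Phi$, such that $\|\Phi(x)-z_0\|^2$ is a certificate for some $z_0\in\mm$ and some Euclidean norm on $\mm$.
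\item[(c)] There are a nonconstant polynomial $B$ and $c\ge0$ such that $B$ and $B+c-\Pop B$ are both sums of squares of polynomials of degree at most $n$.
\end{enumerate}
Moreover, for every $n\ge1$ and every such noise law, there is a map $g$ with $\det Dg\not\equiv0$ for which the least degree of a nonconstant certificate is exactly $2n$.
\end{theorem}

We first establish two lemmas. The first uses two standard facts on linear algebraic groups in characteristic zero \cite{Milne}. The unipotent radical acts trivially on every irreducible representation. If the unipotent radical is trivial, then every finite-dimensional algebraic representation is completely reducible.

\begin{lemma}\label{lem:minimal}
Suppose $\det Dg\not\equiv0$. Let $V$ be minimal among the invariant spaces containing a nonconstant polynomial, and let $m=\dim V-1$. Then $V$ is spanned by $1$ and the components of a map \eqref{eq:Phi} with $\dim\mm=m$ and $\pi$ onto. In particular, $m\le n$. Furthermore, $\Phi\circ g=F\circ\Phi$ with $F$ affine, and the matrices $A(w)$, $w\in\R^n$, have no common invariant subspace other than $0$ and $\mm$.
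\end{lemma}
\begin{proof}
Composition with $g$ is injective on polynomials, so it is invertible on $V$. Let $\mathcal G\subseteq GL(V)$ be the Zariski closure of the group generated by this operator and the translations. It fixes $1$, and it acts irreducibly on $V/\R$ by minimality. The kernel $\mathcal K$ of the latter action consists of operators $p\mapsto p+\lambda(p)1$ with $\lambda\in(V/\R)^*$. Since $\mathcal K$ is an algebraic normal subgroup, these functionals $\lambda$ form a $\mathcal G$-invariant linear subspace. By irreducibility, this subspace is zero or all of $(V/\R)^*$.

Suppose it is zero. The unipotent radical of $\mathcal G$ lies in $\mathcal K$, so it is trivial, and the constants have a $\mathcal G$-invariant complement in $V$. This complement is nonzero and closed under differentiation, so it contains $1$, a contradiction. Hence every $\lambda$ occurs.

Consider the $m$-dimensional affine space $H=\{\ell\in V^*:\ell(1)=1\}$. Let $Y\subseteq H$ be the Zariski closure of the evaluations $\mathrm{ev}_x:p\mapsto p(x)$. The dual action of each generator of $\mathcal G$ sends evaluations to evaluations. An invertible affine map that sends an algebraic set into itself sends it onto itself, so $\mathcal G$ preserves $Y$. Since $\mathcal K$ acts on $H$ by all translations $\ell\mapsto\ell+\lambda$, we get $Y=H$.

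Now let $\pi x$ be differentiation in direction $x$, acting on $V$. These operators generate a commutative nilpotent algebra $\mm$. The map $u\mapsto\mathrm{ev}_0\circ u$ from $\R\oplus\mm$ to $V^*$ is injective, because $u$ commutes with translations. It is surjective, because a polynomial is determined by its derivatives at $0$. It identifies $1+\mm$ with $H$ and, by Taylor's formula, $e^{\pi x}$ with $\mathrm{ev}_x$. Therefore $\dim\mm=m$, and the components of $\Phi$ together with $1$ span $V$. Since $m=\dim Y\le\operatorname{rank}\pi$, the map $\pi$ is onto.

Invariance of $V$ gives the map $F$, which is invertible. We have $A(w)=e^{\pi w}A(0)$. A common invariant subspace of these matrices is thus preserved by $A(0)$ and by every $e^{\pi w}$. Its annihilator in $V$ is an invariant space, and so equals $\R$ or $V$. \qed
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $z(k+1)=A(w(k))z(k)+b(w(k))$ be a system on $\R^m$, with $A,b$ polynomial and $w$ as in Assumption~\ref{ass:add}. Suppose the $A(w)$ have no nontrivial common invariant subspace, and $\E|z(k)|^2=O(k)$ from every initial state. Then $\|z-z_0\|^2$ is a certificate for this system, for some $z_0$ and some Euclidean norm.
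\end{lemma}
\begin{proof}
Put $\mathcal L(Q)=\E[A^TQA]$. Subtracting two solutions driven by the same noise shows that $\mathcal L^k(I)=O(k)$. The operator $\mathcal L$ preserves the positive semidefinite cone, so the Perron--Frobenius theorem for cones \cite{BP} gives a nonzero $Q\succeq0$ and $\rho\ge0$ with $\mathcal L(Q)=\rho Q$. The growth bound gives $\rho\le1$. The kernel of $Q$ is preserved by almost every $A(w)$, hence by every $A(w)$, so $Q\succ0$. In coordinates with $Q=I$,
\[
\E|Az+b|^2=\rho|z|^2+2\beta^Tz+\E|b|^2,\qquad\beta=\E[A^Tb].
\]
If $\rho<1$, then $|z|^2$ is a certificate.

Let $\rho=1$. Moving the origin to $z_0$ replaces $\beta$ by $\beta+(I-\E[A]^T)z_0$. This can be made zero, which finishes the proof, unless $\E[A]v=v$ for a unit vector $v$. In that case $\E|Av-v|^2=1-2+1=0$, so every $A(w)$ fixes $v$. Then $m=1$ and $A\equiv1$. The solution is a random walk with $\E|z(k)|^2=O(k)$, so $\beta=\E[b]=0$. \qed
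\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $B$ be a nonconstant certificate. By Lemma~\ref{lem:spaces}(i) and (iii), $\V_2(B)$ contains a space $V$ as in Lemma~\ref{lem:minimal}. The resulting map $\Phi$ is onto and satisfies $|\Phi|^2\le C\tilde B$. By Lemma~\ref{lem:spaces}(ii), system \eqref{eq:factor} satisfies the hypotheses of Lemma~\ref{lem:quadratic}. This proves (b).

Assume (b) and take $B=\|\Phi-z_0\|^2$. By \eqref{eq:factor}, both $B$ and $B+c-\Pop B$ are polynomials of degree at most two in $z=\Phi(x)$. They are nonnegative on all of $\mm$ because $\Phi$ is onto. They are therefore sums of squares of affine functions of $z$, which proves (c). Clearly (c) implies (a).

For the last statement, take $\mm=\epsilon\R[\epsilon]/(\epsilon^{n+1})$, with coordinates given by the basis $\epsilon,\dots,\epsilon^n$, and $\pi x=\sum_ix_i\epsilon^i$. Then $\Phi$ has the polynomial inverse $z\mapsto\log(1+z)$. Define
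\begin{equation}\label{eq:sharp}
g=\Phi^{-1}\circ F\circ\Phi,\qquad F(z)=\theta(z_n,z_1,\dots,z_{n-1}).
\end{equation}
For small $\theta>0$ we have $\E\|A(w)\|^2\le\frac12$, so $|\Phi|^2$ is a certificate of degree $2n$.

The $i$th component of $\Phi^{-1}(z)$ is $(-1)^{i-1}z_1^i/i$ plus terms of total degree less than $i$. On the line $x=(t,0,\dots,0)$ we have $\Phi_i(x)=t^i/i!$. So on this line $g_i$ has degree exactly $in$ in $t$. It follows that $\deg(\ell\circ g)\ge n$ for every nonzero linear form $\ell$. For any nonconstant certificate $B$, Lemma~\ref{lem:spaces} places one such $\ell\circ g$ in $\V_2(B)$. Hence $\deg B\ge2n$. \qed
\end{proof}

\begin{remark}
The bound $2n$ concerns the existence of some nonconstant certificate. Prescribed sets $X_0,X_1$ may require a higher degree.
\end{remark}

\begin{remark}
Without additive noise there is no bound in terms of $n$ and the degree of $f_w$. Take $f(x,w)=(w^ax_1,x_2/w)$, with $a$ a positive integer and $w$ uniform on $\{2,\frac12\}$. The monomial $x_1^ix_2^j$ is an eigenfunction of $\Pop$, and its eigenvalue exceeds $1$ unless $j=ai$. Since $0\le\Pop^kB\le B+ck$, every certificate is a polynomial in $x_1x_2^a$. The least degree of a nonconstant one is $2(a+1)$.
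\end{remark}

\section{Separation of Regions by Barrier Certificates}
We now turn to the second part of Problem~\ref{prob}.

\begin{definition}
The map $g$ is a \emph{cascade} if, after a linear change of coordinates, the state splits into blocks $x=(x_1,\dots,x_r)$ such that
\begin{equation}\label{eq:cascade}
g_j(x)=A_jx_j+q_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,r,
\end{equation}
with constant matrices $A_j$ and polynomial maps $q_j$. The cascade is \emph{stable} if every $A_j$ has spectral radius less than one.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Suppose Assumption~\ref{ass:add} holds and $w$ is Gaussian.
\begin{enumerate}
\item[(i)] If $g$ is a stable cascade, then for all disjoint finite sets $X_0,X_1$ and every $\varepsilon>0$, some certificate satisfies \eqref{eq:cm}--\eqref{eq:sets} with $\gamma,c\le\varepsilon$.
\item[(ii)] Otherwise, there are disjoint nonempty finite sets $X_0,X_1$ such that every certificate satisfying \eqref{eq:sets} has $\gamma\ge1$.
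\end{enumerate}
\end{theorem}

No assumption on $\det Dg$ is needed here. The failure in (ii) persists for all larger regions, such as small balls around the points. It is caused by the polynomial template: a continuous bump function supported near $X_1$ gives $\gamma=0$ and arbitrarily small $c$, because the noise density is bounded.

\subsection{Construction of certificates for stable cascades}
\begin{proof}[of Theorem~\ref{thm:dichotomy}(i)]
Choose Euclidean norms on the blocks and numbers $0<\theta<\theta_1<1$ with $\|A_j\|\le\theta$. If $\psi\ge0$ is convex and is a nondecreasing function of the norm, then
\begin{equation}\label{eq:convex}
\psi(A_jx_j+u)\le\theta\psi(x_j)+\psi\big(u/(1-\theta)\big).
\end{equation}
Fix a polynomial $p$ equal to $0$ on $X_0$ and to $1$ on $X_1$. Let $d\ge1$ bound the degree of $g$, and put
\[
W(x)=\sum_{j=1}^r|x_j|^{2e_j},\quad e_j=e(d+1)^{r-j},\qquad
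G_N(x_1)=\sum_{i=0}^N\frac{(\kappa|x_1|^2)^i}{i!}.
\]
Take the integer $e\ge1$ so large that $\Pop(p^4)\le C(1+W)$. Since $de_j<e_i$ for $i<j$, inequality \eqref{eq:convex} gives $\Pop W\le\theta_1W+C$. Take $\kappa>0$ so small that $\exp(\kappa|q_1+w_1|^2/(1-\theta)^2)$ is integrable. Then \eqref{eq:convex} gives $\Pop G_N\le\theta G_N+C$, with one constant for all $N\le\infty$.

We claim that for each $\delta>0$ there are a polynomial $\phi(x_1)$ and $N<\infty$ with
\begin{equation}\label{eq:peak}
\phi\ge1\text{ on }X_1,\qquad\Pop(\phi^4)\le\delta^2G_N.
\end{equation}
Given $\eta>0$, take a continuous compactly supported function $0\le\beta(x_1)\le2$ equal to $2$ on $X_1$. Make its support so small in measure that $\Pop(\beta^4)\le\eta$. Polynomials are dense for uniform approximation with a Gaussian weight. Indeed, a signed measure with Gaussian tails and vanishing moments has an entire Fourier transform with zero Taylor series. So there is a polynomial $\phi$ with $|\phi-\beta|\le\eta G_\infty^{1/4}$. For small $\eta$, we have $\phi\ge1$ on $X_1$ and
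\[
\Pop(\phi^4)\le8\eta+8\eta^4(\theta G_\infty+C)<\delta^2G_\infty.
\]
The left side is a polynomial in $x_1$, so it is at most $\delta^2G_{N_0}$ outside a compact set for some $N_0$. On that compact set $G_N$ increases uniformly to $G_\infty$. This proves \eqref{eq:peak}.

Put $U=G_N+W\ge1$. Then $\Pop U\le\theta_1U+C$ and
\[
\Pop(\phi^2p^2)\le\delta^{-1}\Pop(\phi^4)+\delta\Pop(p^4)\le C_0\delta U,
\]
where $C$ and $C_0$ do not depend on $\delta$ or $N$. The polynomial
\[
B=\phi^2p^2+\frac{C_0\delta}{1-\theta_1}U
\]
is nonnegative and satisfies $\Pop B\le B+CC_0\delta/(1-\theta_1)$. It is at least $1$ on $X_1$. On $X_0$ it is $O(\delta)$, since $U\le G_\infty+W$. Taking $\delta$ small completes the proof. \qed
\end{proof}

\subsection{Obstruction for all other systems}
In this subsection the noise is additive and Gaussian. Let $\V$ be the union of the spaces $\V_1(B)$ over all certificates $B$. By \eqref{eq:equiv}, $\V_1(B+B')$ contains both $\V_1(B)$ and $\V_1(B')$. So $\V$ is a vector space that contains every certificate. Call a set $Z\subseteq\R^n$ \emph{rigid} if it is infinite and the restrictions to $Z$ of the elements of $\V$ form a finite-dimensional space.

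\begin{lemma}\label{lem:rigid}
If a rigid set exists, then the conclusion of Theorem~\ref{thm:dichotomy}(ii) holds.
\end{lemma}
\begin{proof}
There are finitely many distinct points $a_i\in Z$ and nonzero numbers $\lambda_i$ with $\sum_i\lambda_ip(a_i)=0$ for all $p\in\V$. Taking $p=1$ gives $\sum_i\lambda_i=0$. Put $X_0=\{a_i:\lambda_i>0\}$ and $X_1=\{a_i:\lambda_i<0\}$. For every certificate, a weighted average of its values on $X_0$ equals a weighted average of its values on $X_1$. Hence \eqref{eq:sets} forces $\gamma\ge1$. \qed
\end{proof}

\begin{lemma}\label{lem:expanding}
If some product $M=Dg(y_{s-1})\cdots Dg(y_0)$ has spectral radius $\Lambda>1$, then a rigid set exists.
\end{lemma}
\begin{proof}
Translate coordinates so that $y_0=0$, and extend $(y_t)$ with period $s$. Put $v_t=y_{t+1}-g(y_t)$ and $\Psi=f_{v_{s-1}}\circ\dots\circ f_{v_0}$. Then $\Psi(0)=0$ and $D\Psi(0)=M$, and composition with $\Psi$ preserves each $\V_1(B)$. Write $\R^n=E^+\oplus E^-$ for the spectral splitting of $M$ into eigenvalues of modulus greater than one and at most one. Let $\mathcal H_j$ consist of the forms $h$ of degree $j$ such that some $p\in\V$ equals $h+O(|x|^{j+1})$. Differentiation maps $\mathcal H_j$ into $\mathcal H_{j-1}$.

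\smallskip
\emph{Step 1: there is $j_0$ such that all $h\in\mathcal H_j$ with $j\ge j_0$ vanish on $E^+$.}
Choose norms with $|Mv|\ge\lambda_+|v|$ on $E^+$ and $|Mv|\le\lambda_-|v|$ on $E^-$, where $1\le\lambda_-<\lambda_+$. Use their maximum on $\R^n$, and fix $\lambda\in(\lambda_-,\lambda_+)$. Every matrix sufficiently close to $M$ preserves the cone $K=\{|v^-|\le|v^+|\}$ and stretches its vectors by at least $\lambda$.

Let $\Gamma_k$ be the random map $x(0)\mapsto x(ks)$, and let $M_k=D\Gamma_k(0)$. Let $\Omega_k$ be the event that the solution from $0$ satisfies $|x(t)-y_t|\le\delta$ for all $t\le ks$. Fix $\delta$ so small that, on $\Omega_k$, the matrix $M_k$ preserves $K$ and stretches its vectors by at least $\lambda^k$. The noise density is bounded below on compact sets, so $\mathbb P(\Omega_k)\ge\eta^k$ for some $\eta>0$.

Suppose $h\in\mathcal H_j$ comes from $p\in\V_1(B)$, and $h(u)\ne0$ for a unit vector $u\in E^+$. Fix $N$ so large that $|h(u+u')|\ge|h(u)|/2$ whenever $u'\in E^-$ and $|u'|\le(\lambda_-/\lambda_+)^N$. On $\Omega_k$, the subspace $M^NM_kE^+$ is a graph over $E^+$ of slope at most $(\lambda_-/\lambda_+)^N$. So it contains such a vector $u+u'$, which has a preimage in $E^+$ of norm at most $\lambda^{-k}$. Therefore
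\begin{equation}\label{eq:lower}
\sup_{|v|\le1}|h(M^NM_kv)|\ge\tfrac12|h(u)|\lambda^{jk}\qquad\text{on }\Omega_k.
\end{equation}

The form $h\circ M^NM_k$ is the part of degree $j$ of the polynomial
\[
p_k(x)=(p\circ\Psi^N)\big(\Gamma_k(x)-\Gamma_k(0)\big).
\]
By invariance, $p_k\in\V_1(B)$, so $\deg p_k\le\deg B$. On $\Omega_k$ we have $|\Gamma_k(0)|\le\delta$, and \eqref{eq:shift} gives $|p_k|\le C\tilde B\circ\Gamma_k$. Interpolation on a fixed finite grid $\Xi$ now bounds the left side of \eqref{eq:lower} by $C\sum_{x\in\Xi}\tilde B(\Gamma_k(x))$. Taking expectations and using Lemma~\ref{lem:spaces}(ii), we obtain $\eta^k\lambda^{jk}=O(k)$. Hence $\lambda^j\le1/\eta$. Neither $\lambda$ nor $\eta$ depends on $h$ or $B$, so this bounds $j$.

\smallskip
\emph{Step 2: on every $\V_1(B)$, the operator $p\mapsto p\circ\Psi$ has spectral radius at most $\Lambda^{j_0}$.}
Each $h\in\mathcal H_j$ has degree less than $j_0$ in the coordinates of $E^+$. Otherwise, differentiating away the $E^-$ part of an offending monomial would give a form contradicting Step~1. The operator preserves the filtration of $\V_1(B)$ by order of vanishing at $0$, and it acts on the successive quotients by $h\mapsto h\circ M$. Its eigenvalues are therefore products of eigenvalues of $M$ in which fewer than $j_0$ factors have modulus greater than one.

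\smallskip
\emph{Step 3: construction of $Z$.}
Let $E$ be the real spectral subspace of $M$ for the eigenvalues of modulus $\Lambda$. Poincar\'e's classical construction gives an analytic map $\zeta(v)=v+O(|v|^2)$ from a ball in $E$ to $\R^n$ with $\Psi\circ\zeta=\zeta\circ M$ near $0$. To recall it, choose a norm with $\|M|_E^{-1}\|<1$ and $\|M\|\,\|M|_E^{-1}\|^2<1$, which is possible since $\Lambda>1$. Consider the holomorphic maps with $|\zeta(v)-v|\le C|v|^2$ on a ball of the complexification of $E$. For large $C$ and a small ball, $\zeta\mapsto\Psi\circ\zeta\circ M|_E^{-1}$ is a contraction of this set in the metric $\sup|\zeta(v)-\zeta'(v)|/|v|^2$. Its fixed point is real on $E$.

For $p\in\V_1(B)$, let $T_ip$ be the part of degree $i$ of the Taylor series of $p\circ\zeta$. Then $T_i(p\circ\Psi)=(T_ip)\circ M$. On forms of degree $i$ on $E$, all eigenvalues of composition with $M$ have modulus $\Lambda^i$. By Step~2, for $i>j_0$ the map $T_i$ intertwines two operators with disjoint spectra, so $T_i=0$. Thus $p\circ\zeta$ is a polynomial of degree at most $j_0$ for every $p\in\V$, and the image of $\zeta$ is rigid. \qed
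\end{proof}

\begin{lemma}\label{lem:neutral}
If all products of Jacobian matrices of $g$ have spectral radius at most one, then $g$ is a cascade. If this cascade is not stable, then a rigid set exists.
\end{lemma}
\begin{proof}
The trace of $Dg(y_{s-1})\cdots Dg(y_0)$ is a bounded polynomial in $y_0,\dots,y_{s-1}$, so it is constant. Let $\mathcal M$ be the unital algebra generated by the matrices $Dg(y)$. Every difference $Dg(y)-Dg(0)$ then lies in the ideal
\[
\mathcal J=\{J\in\mathcal M:\operatorname{tr}(JM)=0\ \ \forall M\in\mathcal M\}.
\]
All positive powers of an element of $\mathcal J$ have zero trace, so $\mathcal J$ consists of nilpotent matrices. Hence it acts as zero on every composition factor of the $\mathcal M$-module $\R^n$. In a basis adapted to a composition series, $Dg$ is block triangular with constant irreducible diagonal blocks. This is \eqref{eq:cascade}. An irreducible real matrix is similar to a multiple of an orthogonal one, so we may take $A_j=\theta_jO_j$ with $O_j$ orthogonal and $0\le\theta_j\le1$.

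Suppose some $\theta_j$ equals $1$. Give each monomial its multidegree $(d_1,\dots,d_r)$ in the blocks. Order multidegrees lexicographically, with $d_r$ most significant. We claim that the leading multidegree of any nonzero $p\in\V$ has $d_j\le2$ whenever $\theta_j=1$.

Choose a leading monomial and differentiate away its factors from the other blocks. We may then assume that $p$ depends only on $x_1,\dots,x_j$, and equals a nonzero form $h(x_j)$ of degree $d_j$ plus terms of lower degree in $x_j$. Condition on all the noise in the first $j-1$ blocks. This fixes $x_1(k),\dots,x_{j-1}(k)$. The block $x_j(k)$ is conditionally Gaussian with covariance at least $\sigma^2kI$ for a constant $\sigma>0$, since $A_j$ is orthogonal and the noise is nondegenerate. So it has the law of $\xi'+\sigma\sqrt k\,\xi$, with $\xi$ standard normal and independent of $\xi'$. As a polynomial in $\xi$, the value $p(x(k))$ has top form $(\sigma\sqrt k)^{d_j}h$. Equivalence of norms gives $\E|p(x(k))|\ge C^{-1}k^{d_j/2}$, and Lemma~\ref{lem:spaces}(ii) proves the claim.

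Composition with $g$ preserves the filtration by leading multidegree. On the quotient of multidegree $(d_1,\dots,d_r)$, its eigenvalues have modulus $\prod_j\theta_j^{d_j}$. By the claim, the quotients of $\V_1(B)$ for which this modulus is one have total dimension at most $3^n$. So $\V_1(B)$ has a subspace of codimension at most $3^n$ on which the coefficients of $p\circ g^k$ tend to zero exponentially.

Let $Z$ be the set of endpoints $a(0)$ of sequences $(a(t))_{t\le0}$ that satisfy $a(t+1)=g(a(t))$ and grow at most polynomially. Such sequences can be built block by block. If $\theta_j=1$, choose $a_j(0)$ freely and solve backwards. If $\theta_j<1$, put
\[
a_j(t)=\sum_{i\ge0}A_j^i\,q_j\big(a_1(t-1-i),\dots,a_{j-1}(t-1-i)\big).
\]
Thus $Z$ is infinite. For $p$ in the subspace above, $p(a(0))=(p\circ g^k)(a(-k))\to0$, so $p$ vanishes on $Z$. The restriction of every $\V_1(B)$ to $Z$ therefore has dimension at most $3^n$. Any finitely many elements of $\V$ lie in one such space, so $Z$ is rigid. \qed
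\end{proof}

\begin{proof}[of Theorem~\ref{thm:dichotomy}(ii)]
If $g$ is not a stable cascade, then Lemma~\ref{lem:expanding} or Lemma~\ref{lem:neutral} provides a rigid set, and Lemma~\ref{lem:rigid} applies. \qed
\end{proof}

\subsection{Computational complexity}
Condition (c) of Theorem~\ref{thm:main} is a semidefinite feasibility problem in two Gram matrices of order $\binom{2n}{n}$. To exclude constant solutions, require the diagonal entries of the Gram matrix of $B$ at the nonconstant monomials to sum to one. The data are the coefficients of $g$ and the moments of $w$ up to order $2n$. When these are rational, existence of a nonconstant certificate is therefore decidable under the hypotheses of that theorem.

The alternative in Theorem~\ref{thm:dichotomy} is cheaper to decide. Write $Dg(x)=\sum_\alpha M_\alpha x^\alpha$, so that the $M_\alpha$ generate $\mathcal M$. Then $g$ is a cascade if and only if $\operatorname{tr}(M_\alpha M)=0$ for all $\alpha\ne0$ and all $M$ in a basis of $\mathcal M$. Necessity follows from the triangular form, and sufficiency from the first paragraph of the proof of Lemma~\ref{lem:neutral}. A cascade is stable if and only if $M_0$ has spectral radius less than one. Both tests use a number of arithmetic operations polynomial in $n$ and the number of monomials of $g$.

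\section{Case Studies}\label{sec:cases}
We first complete Example~1 and then examine the three models of \cite{JSZ}.

\subsection{Running example}
System \eqref{eq:ex} is \eqref{eq:sharp} with $n=2$. In the coordinates $z=(x_1,x_2+\frac12x_1^2)$, one step is given by
\[
z_1'=\theta z_2+w_1,\qquad z_2'=\theta z_1+\theta w_1z_2+w_2+\tfrac12w_1^2.
\]
Let $\mu=(\sigma^2+\sqrt{\sigma^4+4})/2>1$ and $Q=\operatorname{diag}(1,\mu)$. Then $\E[A^TQA]=\theta^2\mu Q$. If $\theta^2\mu\le1$, the eigenvalues $\pm\theta$ of $\E[A]$ differ from one. The computation in Lemma~\ref{lem:quadratic} then gives a certificate $(z-z_0)^TQ(z-z_0)$. It has degree $4$ in $x$, and the proof of Theorem~\ref{thm:main} excludes smaller degrees.

Conversely, let $B$ be a nonconstant certificate and $\ell\in\V_2(B)$ a nonzero linear form. Either $\ell$ or $\partial_1^3(\ell\circ g)$ is a nonzero multiple of $x_1$. So $\V_2(B)$ contains $z_1$ and $z_1\circ g=\theta z_2$, and $\E|z(k)|^2=O(k)$. Subtracting two solutions gives $\theta^2\mu\le1$.

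Finally, $\operatorname{tr}Dg=\theta(x_1-g_1)$ is nonconstant. Hence $g$ is not a cascade, and Theorem~\ref{thm:dichotomy}(ii) applies.

\subsection{Ten-room building}
The thermal model of \cite[Section 6.2]{JSZ} is affine with additive nondegenerate Gaussian noise. Its matrix is $I-0.25L-\Delta$, where $L$ is the Laplacian of the room graph and $\Delta$ is diagonal with entries $0.025$ or $0.04$. The degrees of two adjacent rooms sum to at most $6$, so the eigenvalues of $L$ lie in $[0,6]$. The eigenvalues of the system matrix then lie in $[-0.54,0.975]$, and Theorem~\ref{thm:dichotomy}(i) applies.

\subsection{Two nonlinear models}
The planar model of \cite[Section 6.1]{JSZ} has additive Gaussian noise and
\[
g(x)=(x_1-0.01x_2^2,\ x_2-0.01x_1x_2).
\]
The Jacobian determinant of its quadratic part is $-2\cdot10^{-4}x_2^2$. By Corollary~\ref{cor:generic}, every certificate is constant.

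The Lorenz model, as stated in \cite[Section 6.3]{JSZ}, has multiplicative Gaussian noise. It can be written as
\[
f_w(x)=(s_1x_1+0.1x_2,\ \ s_2x_2-0.01x_2x_3,\ \ s_3x_3+0.01x_1x_2),
\]
where each $s_i$ is a nonconstant affine function of $w_i$. Theorem~\ref{thm:linear} applies to every $w$, including the value for which $s=0$. For this value, composition with $f_w$ sends $x_1^ix_2^jx_3^l$ to a nonzero multiple of $x_1^lx_2^{i+j+l}x_3^j$. The map on exponents is injective, so no terms cancel. After one step a nonconstant monomial contains $x_2$, and its degree increases at every later step. Hence no nonconstant polynomial lies in $\mathcal U$, and again every certificate is constant.

For both models, the SOS conditions of \cite[Lemma 2]{JSZ} with the stated state space $\R^n$ therefore have no exact solution with $\gamma<1$, at any degree and for any nonempty regions. This does not show that the probability bounds reported in \cite{JSZ} are false. It shows that they need another justification, for example certificates on a bounded domain together with a bound on leaving that domain.

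\section{Conclusions}
We showed that a global polynomial $c$-martingale inequality imposes an exact algebraic structure on the dynamics. For additive noise with a density and finite moments, and a Jacobian determinant that is not identically zero, existence of a nonconstant certificate is decided at the sharp degree $2n$. For additive nondegenerate Gaussian noise, certificates work for all pairs of disjoint finite regions exactly for stable cascades. These results do not restrict time-varying or non-polynomial certificates, or certificates for a process stopped on leaving a bounded set. We leave open whether the Jacobian assumption in Theorem~\ref{thm:main} can be dropped, and how tight the bounds for stable cascades can be made on general compact regions.

\end{document}
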